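# Higher-Order Differentiability of Optimal Values in Smooth Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function obtained from a $C^\infty$ function by finitely many minimizations and maximizations over boxes is shown to have Taylor expansions of all orders almost everywhere. For maxima of $C^k$ functions over an $m$-dimensional box, the best order is $k/(m+1)$, up to an additive term smaller than 2. The first result is applied to semi-infinite programs with jointly smooth data. In the linear case, the Farkas–Minkowski property makes the optimal value, as a function of the cost vector in the interior of its domain, $C^\infty$ in the sense of Lusin and $C^{2,1}$ on a dense open set. Both conclusions can fail without that property. In the nonlinear case, expansions of all orders are obtained at almost every parameter, under compactness and the Mangasarian–Fromovitz condition.

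## 1. Introduction

Consider a consistent system $\{a_t'x\ge\beta_t,\ t\in T\}$ in $\mathbb R^n$, its solution set $S$, and the optimal value
$$v(c)=\inf\{c'x: x\in S\}.$$
The system has the *Farkas–Minkowski* (F-M) property when each linear inequality valid on $S$ already follows from finitely many constraints. Goberna, López and Pastor [8] proved that this happens exactly when the vectors $(a_t,\beta_t)$ and $(0,-1)$ generate a closed convex cone, and they derived duality and saddle point theorems from it.

They also observed that every nonempty closed convex set is the solution set of an F-M system. Every such set is also the solution set of a system with $C^\infty$ coefficients on $[0,1]$ (see Section 4). Thus neither property alone restricts $v$. We show that together they force a regularity far beyond that of concave functions.

A *box* is a product of compact intervals. An *index set* is a nonempty, at most countable, disjoint union of boxes, and it is *compact* if the union is finite. A function on an index set is $C^k$ if, on each box, it is the restriction of a $C^k$ function. Since constraints may be repeated, this covers systems indexed by second countable manifolds, with or without corners. *Smooth* means $C^\infty$ jointly in all arguments, the index included.

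A function $v$ has an *expansion of order* $\alpha>0$ at $\bar y\in\mathbb R^d$ if, for some polynomial $P$,
$$v(y)-P(y)=O(|y-\bar y|^\alpha)\qquad(y\to\bar y).$$
It is *Lusin smooth* on a set $E$ if there are smooth functions $g_1,g_2,\dots$ on $\mathbb R^d$ such that $v(y)\in\{g_1(y),g_2(y),\dots\}$ for almost every $y\in E$. It is $C^{r,1}$ if its derivatives of order $r$ are locally Lipschitz.

A concave function has a second differential almost everywhere [2], and it agrees with a $C^2$ function off a set of small measure [1]. Higher differentiability of optimal values is known under the nondegeneracy conditions of local reduction [10], whose genericity involves perturbing the constraints [12]. It is also known, at generic parameters, for semialgebraic or tame data [5], [7] and for finite linear systems with smooth entries [13]. Here the constraints are infinite in number, and they are not assumed generic, nondegenerate or tame.

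Section 2 proves an Alexandrov theorem of every order for min–max values of smooth functions over compact index sets. Section 3 treats maxima of $C^k$ functions. Sections 4 and 5 deal with linear and nonlinear programs, and give examples which delimit the hypotheses.

We write $B(y,\rho)$ for a closed ball and $I=[0,1]^d$. The letter $C$ denotes constants which may change from line to line but do not depend on the scales $\delta,\theta,\rho$.

## 2. Expansions of Min–Max Functions

A semialgebraic set has *complexity* at most $D$ if it can be described by at most $D$ polynomials of degree at most $D$, with arbitrary coefficients. The complexity of a function is that of its graph. We use the following standard facts; see [4], [17].

**(S1)** A set defined by a fixed first-order formula from sets of bounded complexity has bounded complexity, and hence boundedly many connected components.

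**(S2)** The boundary of a semialgebraic subset of $\mathbb R^d$ has dimension less than $d$. So has the set of points near which a semialgebraic function on $I$ is not $C^r$.

**(S3)** If $Z\subset I$ has bounded complexity and dimension less than $d$, its $\theta$-neighborhood has measure at most $C\theta$, for $0<\theta<1$.

**(S4)** A prenex formula in $\nu$ variables, involving $s$ polynomials of degree at most $k$, is equivalent to a quantifier-free formula involving at most $Cs^{b_0}$ polynomials of degree at most $D$. Here $C$ and $D$ depend on $\nu$ and $k$, but $b_0$ depends only on $\nu$ [4, Theorem 14.16].

**Lemma 2.1.** *Let $g:I\to[-1,1]$ have complexity at most $D$, let $r\ge1$ be an integer, and let $0<\theta<1$. For all $y\in I$ outside a set of measure at most $C(d,D,r)\theta$, the ball $B(y,\theta)$ lies in $I$, and on it $g$ is $C^r$ with partial derivatives of order $r$ bounded by $\theta^{-r}$.*

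*Proof.* Let $U_0$ be the set of interior points of $I$ near which $g$ is $C^r$. For $j\le r$, let $U_j\subset U_0$ be the set where all partial derivatives of order $j$ are bounded by $\theta^{-j}$.

At a point of $U_j\setminus U_{j+1}$, some derivative $u$ of order $j$ and some $i$ satisfy
$$|u|\le\theta^{-j},\qquad|\partial_iu|>\theta^{-j-1}.$$
On a line parallel to the $i$-th axis, these conditions define at most $C$ intervals in $U_0$, by (S1). On each interval $u$ is monotone, so its length is at most $2\theta$. By Fubini's theorem and (S2), $I\setminus U_r$ has measure at most $C\theta$. Remove this set and the $\theta$-neighborhood of the boundary of $U_r$, and apply (S3). □

**Lemma 2.2.** *Let $\rho_j=\kappa2^{-aj}$, with $\kappa,a>0$. Suppose that for all large $j$ there is a polynomial $P_j$, of degree at most $r$, with $|v-P_j|\le C\rho_j^\gamma$ on $B(\bar y,\rho_j)$. Then $v$ has an expansion of every order $\alpha<\gamma$ at $\bar y$.*

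*Proof.* Take $\bar y=0$, and decrease $\gamma$ slightly so that it is not an integer. Write $P_j=\sum p_{j,\mu}y^\mu$. Equivalence of norms on polynomials of degree at most $r$ gives
$$|p_{j+1,\mu}-p_{j,\mu}|\le C\rho_j^{\gamma-|\mu|}.$$
If $|\mu|<\gamma$, the coefficients converge to some $p_\mu$, and $|p_\mu-p_{j,\mu}|\le C\rho_j^{\gamma-|\mu|}$. If $|\mu|>\gamma$, summation gives $|p_{j,\mu}|\le C\rho_j^{\gamma-|\mu|}$. Hence $P=\sum_{|\mu|<\gamma}p_\mu y^\mu$ satisfies $|v-P|\le C\rho_j^\gamma$ on $B(0,\rho_j)$ for all large $j$. □

**Theorem 2.3.** *Let $Y\subset\mathbb R^d$ be a $d$-dimensional box, let $T_1,\dots,T_l$ be compact index sets, and let*
$$v(y)=\operatorname*{ext}_{t_1\in T_1}\cdots\operatorname*{ext}_{t_l\in T_l}F(y,t_1,\dots,t_l),\qquad y\in Y,$$
*where each* ext *is either* min *or* max. *There is a number $A$, depending only on $d$, $l$ and the dimensions of the $T_i$, such that, if $F$ is $C^k$ with $k\ge1$, then $v$ has expansions of every order $\alpha<k/A$ almost everywhere. In particular, if $F$ is smooth, $v$ has expansions of all orders at almost every point of $Y$.*

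*Proof.* We may assume that all boxes are unit cubes. Let $\delta=2^{-j}$, and divide each of them into closed cubes of side $\delta$. On each product $Q_0\times Q_1\times\dots\times Q_l$ of these cubes, replace $F$ by its Taylor polynomial of degree $k-1$ at the center. The error is at most $C\delta^k$.

Fix $Q_0\subset Y$. Make the cubes of each $T_i$ disjoint by giving them distinct integer labels, which we treat as one more real coordinate. Apply the operations ext to the piecewise polynomial function. The result is a continuous function $v_\delta$ on $Q_0$, with
$$|v-v_\delta|\le C\delta^k.\tag{1}$$

The relation $v_\delta(y)\le z$ is expressed by a prenex formula, with an existential block for each min and a universal block for each max. The number of variables is fixed. There are at most $C\delta^{-M}$ polynomials, of degree at most $k$, where $M=\sum\dim T_i$. By (S4), the epigraph of $v_\delta$ is described by at most $C\delta^{-b}$ nonzero polynomials $R(y,z)$ of degree at most $D$. The exponent $b$ does not depend on $k$, and $D$ does not depend on $\delta$. The graph of $v_\delta$ lies in the boundary of the epigraph, so some $R$ vanishes at each of its points.

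Let $K$ bound all the functions $|v_\delta|$. For each $R$ and each $i\le D$, define $\zeta(y)$ as the $i$-th smallest root of $R(y,\cdot)$ in $[-K,K]$. Put $\zeta(y)=0$ if there is no such root or if $R(y,\cdot)\equiv0$. This gives at most $C\delta^{-b}$ functions of bounded complexity on $Y$.

Set $\theta=\delta^{2b+d+1}$. For every $Q_0$, remove from $Y$:

- the exceptional sets of Lemma 2.1 for the functions $\zeta/K$, with $r=k$;
- the $\theta$-neighborhoods of $\partial Q_0$ and of the sets $\{y\in Y:R(y,\cdot)\equiv0\}$;
- the $\theta$-neighborhoods of the boundaries of the sets $\{\zeta=\tilde\zeta\}$, for all pairs $\zeta,\tilde\zeta$.

The total measure removed is at most $C\delta^{-d}\delta^{-2b}\theta=C\delta$.

Let $y$ be a remaining point. On $B(y,\theta)$ the functions $\zeta$ belonging to its cube are continuous, and any two are either identical or everywhere different. The continuous function $v_\delta$ equals one of them at each point. By connectedness, it equals a single one on the whole ball. Taylor's formula and (1) now show that, on $B(y,\theta\delta)$, the function $v$ differs from a polynomial of degree less than $k$ by at most
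$$C\theta^{-k}(\theta\delta)^k+C\delta^k\le C\delta^k.$$
By the Borel–Cantelli lemma, almost every $y$ is removed for only finitely many $j$. Lemma 2.2 gives the result, with $A=2b+d+2$. □

Replacing smooth data by Taylor polynomials and counting with semialgebraic geometry is Yomdin's method for quantitative Sard theorems [17]. Maxima of smooth families were studied in [16], [17], and Sard theorems for such functions are in [3]. Lemma 2.2 is Campanato's classical argument. The passage from rapid nonlinear approximation to differentiability almost everywhere goes back to work of Gonchar and Dolzhenko on rational approximation.

Smoothness in the index is essential: every finite convex function is locally a maximum of a compact family of functions which are $C^\infty$ in $y$ alone (cf. [14]).

**Corollary 2.3.1.** *If $F$ is smooth, then $v$ is Lusin smooth on $Y$.*

*Proof.* Fix a box $Y_0$ in the interior of $Y$, and $\varepsilon>0$. Let $E_{q,i}$ be the set of $y\in Y_0$ for which some polynomial $P_y^q$, of degree at most $q$ and with coefficients bounded by $i$, satisfies
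$$|v(z)-P^q_y(z)|\le i|z-y|^{q+1}\qquad\text{for all }z\in Y.$$
These sets are closed and increase with $i$. For each $q$, their union has full measure in $Y_0$. Choose $i(q)$ so that $E=\bigcap_qE_{q,i(q)}$ omits a subset of $Y_0$ of measure less than $\varepsilon$.

For $y\in E$, the polynomial $P_y^q$ is unique and is the $q$-jet of $P_y^{q+1}$ at $y$. For nearby $y,z\in E$, we have $|P_y^q-P_z^q|\le C_q|y-z|^{q+1}$ on $B(y,|y-z|)$. Therefore
$$|\partial^\mu(P_y^q-P_z^q)(y)|\le C_q|y-z|^{q+1-|\mu|},\qquad|\mu|\le q.$$
These are the hypotheses of Whitney's extension theorem [15], for every $q$. Hence $v|_E$ extends to a smooth function. Let $\varepsilon\to0$, and let $Y_0$ exhaust the interior of $Y$, along sequences. □

**Corollary 2.3.2.** *Let $\Omega\subset\mathbb R^d$ be open, $W$ an index set, and $\Psi$ smooth on $\Omega\times\mathbb R^n\times W$. Suppose that for each $y$ in a set $E\subset\Omega$ there is a saddle point $(\bar x,\bar w)$ with value $v(y)$:*
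$$\Psi(y,\bar x,w)\le v(y)\le\Psi(y,x,\bar w)\qquad\text{for all }x,w.$$
*Then $v$ is Lusin smooth on $E$. If $E$ is open and the saddle points can be chosen, locally in $y$, in a fixed compact set, then $v$ has expansions of all orders almost everywhere in $E$.*

*Proof.* Exhaust $\mathbb R^n$ by boxes $X_j$, and $W$ by compact index sets $W_j$. Whenever $X_j\times W_j$ contains a saddle point,
$$v(y)=\min_{x\in X_j}\max_{w\in W_j}\Psi(y,x,w).$$
Cover $\Omega$ by countably many boxes, and apply the two preceding results. □

**Example 1.** The function $v$ of Theorem 2.3 may fail to be $C^1$ on every open set. Let $\psi:\mathbb R\to[0,1]$ be smooth and 1-periodic, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\frac34]$. As in Schoenberg's plane-filling curve, any sequence $e_j\in\{0,1\}$ is obtained as $e_j=\psi(4^j\tau)$, with $\tau=\frac12\sum_{j\ge1}e_j4^{-j}$. If $q_1,q_2,\dots$ are the rationals of $]0,1[$, then
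$$\max_{\tau\in[0,1]}\sum_j4^{-j^2}\psi(4^j\tau)(y-q_j)=\sum_j4^{-j^2}(y-q_j)_+ .$$
The series on the left is smooth in $(y,\tau)$, while the maximum has a corner at every $q_j$.

## 3. Maxima of Functions of Class $C^k$

For a single maximum, the least admissible value of $A$ in Theorem 2.3 is $m+1$, where $m$ is the dimension of the index. It does not depend on $d$.

**Theorem 3.1.** *Let $k,m\ge1$.*

(I) *If $F$ is $C^k$ on $I\times[0,1]^m$, then $v(y)=\max_tF(y,t)$ has, almost everywhere, expansions of every order $\alpha<k/(m+1)$.*

(II) *There is such a function $F$ for which $v$ has, at no point, an expansion of order $\alpha>(k+2m)/(m+1)$.*

*Proof.* (I) Fix $\varepsilon>0$, and define $\delta$, $Q_0$ and $v_\delta$ as before. After rescaling $Q_0$ to $I$, we have
$$v_\delta=\max\{g_1,\dots,g_N\},\qquad N=\delta^{-m}.$$
Each $g_i$ is the maximum of one Taylor polynomial over one cube of indices. These functions are uniformly bounded and have bounded complexity.

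Let $\iota(y)$ be the least $i$ with $g_i(y)=v_\delta(y)$. For $i\ne p$, let $G_{ip}$ be the set where either $g_i>g_p$, or $g_i=g_p$ and $i<p$. It contains $\{\iota=i\}$ and is disjoint from $\{\iota=p\}$.

Divide $I$ into $L^d$ equal closed cells, with $L=\lceil\delta^{-m-2\varepsilon}\rceil$. Call a face of a cell, or the cell itself, *mixed* if $\iota$ is not constant on it. Every mixed cell has a mixed face $\Phi$ of least dimension $e\ge1$, and a face belongs to at most $2^d$ cells. We count these faces.

Suppose $e=1$. Along a grid line, $\iota$ is constant on finitely many consecutive intervals, some possibly reduced to points. List its successive values, without immediate repetitions. By (S1) applied to $G_{ip}$, every alternating subsequence $i,p,i,p,\dots$ has bounded length. The theorem of Davenport and Schinzel [6] states that such a sequence on $N$ symbols has length $O(N^{1+\eta})$ for every $\eta>0$. Each change of value accounts for at most one mixed edge. Hence there are at most $CN^{1+\varepsilon/m}L^{d-1}$ mixed edges.

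Suppose $e\ge2$. Then $\iota$ is constant on each facet of $\Phi$. Adjacent facets meet, so $\iota$ has a single value $p$ on the relative boundary of $\Phi$. It takes another value $i$ inside. Thus the relative interior of $\Phi$ contains a whole connected component of the intersection of $G_{ip}$ with the affine hull of $\Phi$. Each such flat carries at most $CN^2$ of these components, and there are at most $CL^{d-2}$ flats.

Consequently, the mixed cells have total measure at most
$$C\big(N^{1+\varepsilon/m}/L+N^2/L^2\big)\le C\delta^\varepsilon .$$
Remove them, together with the points within distance $\delta^\varepsilon/L$ of the boundary of a cell. Remove also the exceptional sets of Lemma 2.1 for all the $g_i$, normalized by their common bound, with $\theta=\delta^{m+\varepsilon}$ and $r\ge k/(2\varepsilon)$. The measure removed is still at most $C\delta^\varepsilon$.

Let $\rho=\delta^{m+3\varepsilon}/2\le\delta^\varepsilon/L$. On the ball of radius $\rho$ about a remaining point, $v_\delta$ equals a single $g_i$. It therefore differs from a polynomial of degree less than $r$ by at most $C(\rho/\theta)^r\le C\delta^k$. In the original scale, this ball has radius $\delta^{m+1+3\varepsilon}/2$. By (1), the Borel–Cantelli lemma and Lemma 2.2, we obtain all orders below $k/(m+1+3\varepsilon)$ almost everywhere. Let $\varepsilon\to0$ along a sequence.

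(II) It suffices to take $d=1$. For $j\ge3$, put
$$\delta_j=2^{-j!},\qquad n_j=\frac{\delta_{j-1}}{4\delta_j},\qquad N_j=n_j^m,\qquad r_j=\frac{\delta_j}{N_j},$$
with $\delta_2=1/4$. All these numbers are powers of 2. Let $\chi$ be smooth, supported in $]0,1[^m$, and equal to 1 on $[\frac14,\frac34]^m$. Let $\nu_j(z)\in\{0,\dots,N_j-1\}$ number the residue classes of $z\in\mathbb Z^m$ modulo $n_j$. Define
$$\sigma_j(t)=\sum_{z\in\mathbb Z^m}\frac{\nu_j(z)}{N_j}\chi\Big(\frac t{\delta_j}-z\Big),\qquad
F(y,t)=\sum_{j\ge3}2^{-j}\delta_j^k\cos2\pi\Big(\frac y{\delta_j}-\sigma_j(t)\Big).$$
The derivatives of order at most $k$ of the $j$-th term are $O(2^{-j})$, so $F$ is $C^k$.

The function $\sigma_j$ is constant on each cube $\delta_j(z+[\frac14,\frac34]^m)$. Each such cube contains cubes of level $j+1$ of every residue class. By choosing nested cubes, all the $\sigma_j$ can be given arbitrary values $\nu/N_j$ at the same point $t$. To exclude the intermediate values of $\sigma_j$, we make one modification: replace the cosine in the $j$-th term by
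$$-1+\sum_{z\in\mathbb Z^m}\chi\Big(\frac t{\delta_j}-z\Big)\Big[1+\cos2\pi\Big(\frac y{\delta_j}-\frac{\nu_j(z)}{N_j}\Big)\Big],$$
taking $0\le\chi\le1$. The derivative bounds and the values on the cubes are unchanged. Elsewhere, the new term is at most one of its values on the cubes. With this choice of $F$, all terms can be maximized simultaneously, and
$$v=\sum_jh_j,\qquad h_j(y)=2^{-j}\delta_j^k\cos\frac{2\pi\operatorname{dist}(y,r_j\mathbb Z)}{\delta_j}.$$
The function $h_j$ has period $r_j=\delta_j^{m+1+o(1)}$ and oscillation $\omega_j=\delta_j^{k+2m+o(1)}$.

Suppose that $v$ has an expansion of order $\alpha$ at $\bar y$, and fix an integer $q>\alpha$. The polynomial of the expansion may be taken of degree less than $q$. Between consecutive points of $(r_{j-1}/2)\mathbb Z$, the sum $\sum_{i<j}h_i$ is smooth, with $q$-th derivative $O(\delta_{j-1}^{-q})$. For large $j$, choose within one of these intervals of $[0,1]$ a subinterval of length $qr_j/2$, starting in $r_j\mathbb Z$ and lying at distance $O(r_j)$ from $\bar y$.

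Take the $q$-th difference, with step $r_j/2$, over this subinterval. For $v$ it is $O(r_j^\alpha)$. For $\sum_{i<j}h_i$ it is $O(r_j^q\delta_{j-1}^{-q})=O(r_j^\alpha)$, and for $\sum_{i>j}h_i$ it is $O(\delta_{j+1}^k)=O(r_j^\alpha)$. For $h_j$ its modulus is $2^{q-1}\omega_j$. Hence $\omega_j=O(r_j^\alpha)$, which forces $\alpha(m+1)\le k+2m$. □

The two bounds differ by less than 2. We do not determine the exact order between them.

## 4. Smooth Farkas–Minkowski Systems in Linear Semi-Infinite Programming

We return to the function $v(c)$ of Section 1. When the dual program attains its value, the behavior of Example 1 is excluded. This rests on the following lemma.

**Lemma 4.1.** *Let $v$ be finite and concave on an open convex set $U\subset\mathbb R^n$. Suppose that*
$$v(c)=\max\{b(w):w\in W,\ \gamma(w)=c\},\qquad c\in U,$$
*where $W$ is an index set, $b$ and $\gamma$ are smooth, and the maximum is attained. Then $v$ is $C^{2,1}$ on a dense open subset of $U$.*

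*Proof.* Given a nonempty open subset of $U$, we find in it a ball on which $v$ is $C^{2,1}$. A function is called *flat* at a point if it vanishes there together with all its derivatives.

(i) *A smooth family touching $v$ from below.* Split $W$ into the relatively open faces of its boxes, and keep only the part over $U$. The contact set $\{b=v\circ\gamma\}$ is closed in each of these manifolds. By Sard's theorem, the critical values of $\gamma$ form a countable union of compact null sets, hence a meager set.

Near a regular point there are product coordinates $(c,\omega)$ in which $\gamma(c,\omega)=c$. Countably many compact subsets of such charts cover the regular contact points. By Baire's theorem, the contact points in one of these compact sets project onto a set containing an open ball $O_1$ in the given open set. In this chart, $b$ becomes a smooth function $G(c,\omega)\le v(c)$, with a contact point above every $c\in O_1$. At each contact point, $G_\omega=0$.

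(ii) *Reduction to a flat family.* Let $g$ be a smooth vector function on a manifold. There are countably many submanifolds $Z_i$ such that every zero of $g$ is a flat point of some restriction $g|_{Z_i}$. Indeed, at a zero which is not flat, some partial derivative $u$ of a component of $g$, taken in a chart, satisfies $u=0$ and $du\ne0$. These conditions define countably many hypersurfaces, and induction on the dimension applies.

Take $g=G_\omega$. Repeat the argument of (i) on the manifolds $Z_i$, with the projection onto $c$ in place of $\gamma$, using only the contact points at which $G_\omega|_{Z_i}$ is flat. These form closed subsets of the $Z_i$, and their projections cover $O_1$. We obtain a chart $(c,u)\mapsto(c,\omega(c,u))$, with $u$ in an open ball of some $\mathbb R^e$, and a compact set $\Gamma$ in it whose projection contains an open ball $O\subset O_1$.

Put $H(c,u)=G(c,\omega(c,u))$. Since $H_u=G_\omega\omega_u$,
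$$H\le v,\qquad H=v\ \text{ on }\Gamma,\qquad H_u\ \text{ is flat at each point of }\Gamma .$$
For $(c,u)\in\Gamma$, the function $H(\cdot,u)$ touches the concave function $v$ from below. Hence $v$ is differentiable at $c$, with $\nabla v(c)=H_c(c,u)$. Uniformly on $\Gamma$, for small $h$,
$$v(c+h)\ge v(c)+\nabla v(c)'h+\tfrac12h'H_{cc}(c,u)h-C|h|^3.\tag{2}$$
It follows that $-C|h|^2\le v(c+h)+v(c-h)-2v(c)\le0$ on $O$. Thus $v$ is $C^{1,1}$ there.

(iii) *Identification of the Hessian.* We claim that, for almost every $c\in O$, we have $\nabla^2v(c)=H_{cc}(c,u)$ whenever $(c,u)\in\Gamma$.

Fix a coordinate vector $\xi$. Let $\Gamma^*$ be the Borel set of points $z=(c,u)\in\Gamma$ such that $c\in O$, $\nabla v$ is differentiable at $c$, and $\nabla^2v(c)\xi\ne H_{cc}(z)\xi$. Let $z\in\Gamma^*$, and let $\tilde z=(c+s\xi,\tilde u)\in\Gamma$ tend to $z$. Since $H_{cu}$ is flat at $z$,
$$s\nabla^2v(c)\xi+o(s)=H_c(\tilde z)-H_c(z)=sH_{cc}(z)\xi+O(s^2)+O(|\tilde z-z|^{e+3}).$$
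Therefore, for some integer $p=p(z)$,
$$|s|\le|\tilde z-z|^{e+2}\qquad\text{whenever }|\tilde z-z|\le1/p .$$

Fix $p$ and a line $\ell$ parallel to $\xi$. Cover the part of $\Gamma$ above $\ell$ by $O(\eta^{-e-1})$ cubes of diameter $\eta<1/p$. In each cube, the points of $\Gamma^*$ with $p(z)=p$ project onto a set of diameter at most $\eta^{e+2}$. Their whole projection thus has outer length $O(\eta)$, and so is null. Taking the union over $p$, we see that the projection of $\Gamma^*$ meets $\ell$ in a null set. The projection of a Borel set is Lebesgue measurable. The theorems of Fubini and Rademacher now prove the claim.

(iv) *Third derivatives.* By (iii), inequality (2) holds for almost every $c\in O$ with $\nabla^2v(c)$ in place of $H_{cc}$. Since $v$ is $C^{1,1}$, its mollifications $v_\varepsilon$ satisfy the same inequality at every point of a smaller ball. Letting $h\to0$ along a ray gives
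$$D^3v_\varepsilon(c)[h,h,h]\ge-6C|h|^3 .$$
The left side is odd in $h$, so the bound is two-sided. By polarization, all third derivatives of $v_\varepsilon$ are bounded independently of $\varepsilon$. Hence $v$ is $C^{2,1}$ on that ball. □

The decomposition in (ii) is A. P. Morse's device from the proof of Sard's theorem. The $C^{1,1}$ estimate is familiar from the theory of convex envelopes [9]. Steps (iii) and (iv) provide the additional derivative.

**Theorem 4.2.** *Let $\{a_t'x\ge\beta_t,\ t\in T\}$ be a consistent system with smooth coefficients on an index set $T$, and let $U$ be the interior of $\{c:v(c)>-\infty\}$.*

(I) *If the system is F-M, then $v$ is Lusin smooth on $U$, and it is $C^{2,1}$ on a dense open subset of $U$.*

(II) *Suppose that $T$ is compact and that some $x^0$ satisfies all the inequalities strictly. Then, at almost every $\bar c\in U$, the function $v$ has expansions of all orders. Moreover, for each integer $q\ge1$ there is a polynomial map $p_q$ such that*
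$$|x-p_q(c)|\le C|c-\bar c|^q$$
*for all $c$ near $\bar c$ and all optimal solutions $x$ corresponding to $c$.*

*Proof.* For $c\in U$, the optimal set is the superdifferential of $v$ at $c$. It is nonempty and locally bounded in $c$. Put $W=(\mathbb R_+\times T)^{n+1}$, which we regard as an index set. For $w=(\lambda_i,t_i)_i$, let
$$\gamma(w)=\sum\lambda_ia_{t_i},\qquad b(w)=\sum\lambda_i\beta_{t_i},\qquad\Psi(c,x,w)=c'x+b(w)-\gamma(w)'x .$$

(I) Weak duality gives $b(w)\le v(\gamma(w))$. For $c\in U$, the inequality $c'x\ge v(c)$ follows from a finite subsystem. Linear programming duality and Carathéodory's theorem give $\bar w\in W$ with $\gamma(\bar w)=c$ and $b(\bar w)=v(c)$. Together with any optimal $\bar x$, this is a saddle point of $\Psi(c,\cdot,\cdot)$. Apply Corollary 2.3.2 and Lemma 4.1.

(II) A system with a compact set of coefficient vectors and a strict solution is F-M [8, Corollary 3.1.1]. The multipliers found above satisfy
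$$\sum\lambda_i(a_{t_i}'x^0-\beta_{t_i})=c'x^0-v(c).$$
The slacks at $x^0$ are bounded away from zero, so the multipliers are locally bounded in $c$. Corollary 2.3.2 gives the expansions of $v$.

Let $v-P=O(|c-\bar c|^{2q})$. Let $x$ be optimal for $c$, and let $\rho=|c-\bar c|>0$ be small. For $|h|=\rho^q$, the inequality $v(c+h)\le v(c)+x'h$ yields
$$(\nabla P(c)-x)'h\le P(c+h)-P(c)-x'h+C|h|^2\le C\rho^{2q}.$$
Hence $|x-\nabla P(c)|\le C\rho^q$. At $c=\bar c$, differentiability gives $x=\nabla P(\bar c)$. □

**Corollary 4.2.1.** *Let $a:T\to\mathbb R^n$ be smooth on a compact index set, and let the origin be interior to the convex hull of $a(T)$. Then the gauge of this convex hull has expansions of all orders almost everywhere, and it is $C^{2,1}$ on a dense open set.*

*Proof.* The gauge is $-v$ for the system $\{a_t'x\ge-1,\ t\in T\}$. □

We now show that Theorem 4.2 cannot be improved in three natural ways. Note first that a system indexed by countably many copies of a box $J$ can be reindexed smoothly by $J\times[0,1]$, without changing its cone. Choose nonzero smooth functions $\chi_j\ge0$ with disjoint supports in $[0,1]$. Multiply the $j$-th family by $\varepsilon_j\chi_j(\tau)$ and add, with $\varepsilon_j>0$ decreasing fast enough. When $J$ is a point, this represents any nonempty closed convex set by a smooth system on $[0,1]$.

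The next two examples have the form
$$sx_1+x_2\ge\beta(s,\tau),\qquad s\in[0,1],$$
where $\beta(s)=\max_\tau\beta(s,\tau)$ is attained, continuous and concave. Such a system contains the equivalent subsystem $\{sx_1+x_2\ge\beta(s)\}$, which has a compact coefficient set and a strict solution. It is therefore F-M. Moreover, $U=\{0<c_1<c_2\}$ and $v(c)=c_2\beta(c_1/c_2)$.

**Example 2.** *The class $C^{2,1}$ cannot be replaced by $C^3$, even under the hypotheses of* (II). With the notation of Example 1, let
$$\beta(s,\tau)=-s^2+\sum_j4^{-j^2}\psi(4^j\tau)(s-q_j)^3,\qquad\tau\in[0,1].$$
Then $\beta''(s)=-2+6\sum_j4^{-j^2}(s-q_j)_+$ is negative and has a corner at every $q_j$. So $v$ is $C^3$ on no nonempty open subset of $U$.

**Example 3.** *The F-M property does not suffice for* (II). Construct a Cantor set $K\subset[0,1]$ by removing, at stage $i\ge1$, the central fraction $(i+1)^{-2}$ of each remaining interval. At that stage the intervals have length $L_i\le2^{1-i}$, and $K$ has measure $1/2$.

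Let $\chi\ge0$ be a nonzero smooth function supported in $]0,1[$, with $|\chi''|\le1$. If $]p_j,p_j+\ell_j[$ are the gaps of $K$, put
$$\beta(s,j)=-s^2+\ell_j^2\chi\big((s-p_j)/\ell_j\big).$$
The maximum over $j$ is attained, continuous and concave.

The function $\beta(s)+s^2$ vanishes on $K$, which has no isolated points. An expansion of order $\alpha>2$ at $\bar s\in K$ would therefore give $\beta(s)+s^2=O(|s-\bar s|^\alpha)$. But within distance $L_i$ of $\bar s$, this function reaches a fixed positive multiple of $L_i^2(i+1)^{-4}$. Thus expansions of order greater than 2 fail on a set of positive measure.

This system has a strict solution but a noncompact index set. After reindexing, it has a compact index set but no strict solution.

**Example 4.** *The F-M property cannot be omitted from* (I). There is a continuous $h:[0,1]\to[0,1]$ which agrees with no $C^1$ function on a set of positive measure [11]. Let $\beta''=-h$, and consider the countable system $\{q_jx_1+x_2\ge\beta(q_j)\}$, reindexed smoothly by $[0,1]$. Again $v(c)=c_2\beta(c_1/c_2)$.

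If $\beta$ agreed with a smooth $g$ on a set of positive measure, then $h=-g''$ almost everywhere on that set. Hence $v$ is not Lusin smooth. Nor is it $C^{2,1}$ on any nonempty open set, since $h$ is Lipschitz on no interval.

## 5. Optimal Values in Nonlinear Semi-Infinite Programming

All the data may now depend on a parameter $y$ in an open set $\Omega\subset\mathbb R^d$. Let $\varphi$ and $f$ be smooth, let $T$ be an index set, and let $v(y)$ be the value of the program
$$P(y):\qquad\min\ \varphi(y,x)\quad\text{s.t.}\quad f(y,x,t)\le0,\ \ t\in T,\qquad x\in\mathbb R^n .$$
For constraints convex in $x$, the *qualification Q* of [8] holds at $y$ when the linear system
$$\{f(y,z,t)+\nabla_xf(y,z,t)'(x-z)\le0,\ (z,t)\in\mathbb R^n\times T\}$$
is F-M. For linear constraints this is the F-M property itself. By [8, Theorem 5.2], if the program is convex and Q holds, every optimal solution is part of a saddle point of the Lagrangian, with finitely many nonzero multipliers.

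**Theorem 5.1.** *Let $\varphi$ and $f$ be smooth, and convex in $x$.*

(I) *The function $v$ is Lusin smooth on the set of $y$ at which Q holds and $P(y)$ has an optimal solution.*

(II) *Suppose that the constraints are independent of $y$, are consistent and satisfy Q, and that $\varphi(y,x)=\varphi_0(x)+y'x$ for $y\in\mathbb R^n$. Then $v$ is $C^{2,1}$ on a dense open subset of the interior $U$ of $\{v>-\infty\}$.*

*Proof.* Let $W$ be as in Theorem 4.2, and put
$$\Psi(y,x,w)=\varphi(y,x)+\sum\lambda_if(y,x,t_i).$$

(I) At an optimal $\bar x$, the saddle point theorem expresses $-\nabla_x\varphi$ as a nonnegative combination of gradients of active constraints. By Carathéodory's theorem, $n$ of them suffice. Convexity shows that the resulting pair $(\bar x,\bar w)$ is a saddle point of $\Psi(y,\cdot,\cdot)$, with value $v(y)$. Apply Corollary 2.3.2.

(II) The function $v$ is concave. For $y\in U$, its superdifferential is nonempty and consists of the optimal solutions. On $\mathbb R^n\times W$, define
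$$\gamma(x,w)=-\nabla_x\Psi(0,x,w),\qquad b(x,w)=\Psi(\gamma(x,w),x,w).$$
The point $x$ minimizes the convex function $\Psi(\gamma(x,w),\cdot,w)$. Hence $b\le v\circ\gamma$, by weak duality. For each $y\in U$, a saddle point gives $\gamma=y$ and $b=v(y)$. Apply Lemma 4.1. □

Convexity is not needed for pointwise expansions. Given a box $X\subset\mathbb R^n$, let $v_X(y)$ be the value of $P(y)$ with the additional constraint $x\in X$. Recall that the Mangasarian–Fromovitz condition holds at a feasible $x$ if some $h$ satisfies $\nabla_xf(y,x,t)'h<0$ for all active $t$.

**Theorem 5.2.** *Let $\varphi$ and $f$ be smooth, and let $T$ be compact. Let $E$ be the set of $y$ for which the program restricted to $X$ is consistent, and all its optimal solutions are interior to $X$ and satisfy the Mangasarian–Fromovitz condition. Then $v_X$ has expansions of all orders at almost every point of $E$.*

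*Proof.* Fix $\bar y\in E$, and put $g(y,x)=\max_tf(y,x,t)$. We claim that, for some $\Lambda>0$ and all $y$ near $\bar y$, every minimizer of $\varphi(y,\cdot)+\Lambda g(y,\cdot)_+$ on $X$ is feasible and interior to $X$.

Otherwise there are $y_j\to\bar y$ and minimizers $x_j$, for $\Lambda=j$, which are infeasible or lie on $\partial X$. Pass to a subsequence with $x_j\to x^*$. By the Mangasarian–Fromovitz condition, there are points $x\in X$ with $g(\bar y,x)<0$ arbitrarily close to an optimal solution. Each of them is feasible for $y_j$ when $j$ is large. Hence
$$\limsup_j\,\big[\varphi(y_j,x_j)+jg(y_j,x_j)_+\big]\le v_X(\bar y).$$
It follows that $x^*$ is feasible and optimal for $\bar y$. For large $j$, the point $x_j$ is thus interior to $X$, and so $g(y_j,x_j)>0$. In particular, $g(\bar y,x^*)=0$.

Let $h$ be a Mangasarian–Fromovitz direction at $x^*$. The indices maximizing $f(y_j,x_j,\cdot)$ accumulate only at indices active at $x^*$. By Danskin's formula, the derivative of $g(y_j,\cdot)$ at $x_j$ in the direction $h$ is therefore at most a fixed negative number, for large $j$. The penalized function then decreases along $h$ once $j$ is large enough. This contradiction proves the claim.

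For $y$ near $\bar y$, we conclude that
$$v_X(y)=\min_{x\in X}\ \max_{(\lambda,t)\in[0,\Lambda]\times T}\big[\varphi(y,x)+\lambda f(y,x,t)\big].$$
Countably many such neighborhoods cover $E$, and Theorem 2.3 applies in each. □

No uniqueness of solutions or multipliers is required, nor any second-order condition. The set of active indices may be infinite.

**Corollary 5.2.1.** *Let $\varphi$ and $f$ be smooth and convex in $x$, and let $T$ be compact. Then $v$ has expansions of all orders at almost every $y$ for which $P(y)$ has a strictly feasible point and a nonempty bounded optimal set.*

*Proof.* At such a point $\bar y$, choose $X$ containing the optimal set in its interior. If $x^0$ is strictly feasible, then $x^0-x$ is a Mangasarian–Fromovitz direction at each feasible $x$. The preceding proof gives a min–max formula for $v_X$ near $\bar y$, and optimal solutions interior to $X$. By convexity, $v=v_X$ near $\bar y$. Conclude by a countable covering, as before. □

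The existence of an optimal solution cannot be omitted from Theorem 5.1(I), even for a fixed linear system with a compact index set and a strict solution.

**Counterexample.** Let $h$ be the function of Example 4, and let $g\ge0$ be a smooth function on $[0,1]^2$ which vanishes exactly on the graph of $h$. For $y\in\,]0,1[$, consider
$$\min\ x_1+yx_2+y^2x_3\quad\text{s.t.}\quad x_1+sx_2+\big(s^2+g(s,\tau)\big)x_3\ge\tau,\quad(s,\tau)\in[0,1]^2 .$$
The point $(2,0,0)$ is strictly feasible, so the system is F-M. Dual feasibility means that $\sum\lambda_i=1$, $\sum\lambda_is_i=y$ and
$$\sum\lambda_i\big[(s_i-y)^2+g(s_i,\tau_i)\big]=0 .$$
Thus all the weight lies at the index $(y,h(y))$, and $v(y)=h(y)$. This function agrees with no $C^1$ function on a set of positive measure.

## References

1. G. Alberti, On the structure of singular sets of convex functions, *Calc. Var. Partial Differential Equations*, 2, 17–27 (1994).
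2. A. D. Alexandrov, Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it, *Leningrad State Univ. Annals, Math. Ser.*, 6, 3–35 (1939).
3. L. Barbet, M. Dambrine, A. Daniilidis, and L. Rifford, Sard theorems for Lipschitz functions and applications in optimization, *Israel J. Math.*, 212, 757–790 (2016).
4. S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.
5. J. Bolte, A. Daniilidis, and A. S. Lewis, Generic optimality conditions for semialgebraic convex programs, *Math. Oper. Res.*, 36, 55–70 (2011).
6. H. Davenport and A. Schinzel, A combinatorial problem connected with differential equations, *Amer. J. Math.*, 87, 684–694 (1965).
7. D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.*, 26, 513–534 (2016).
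8. M. A. Goberna, M. A. López, and J. Pastor, Farkas–Minkowski systems in semi-infinite programming, *Appl. Math. Optim.*, 7, 295–308 (1981).
9. A. Griewank and P. J. Rabier, On the smoothness of convex envelopes, *Trans. Amer. Math. Soc.*, 322, 691–709 (1990).
10. R. P. Hettich and H. Th. Jongen, Semi-infinite programming: conditions of optimality and applications, in: *Proceedings of the 8th IFIP Conference on Optimization Techniques*, 1–11, Springer, Berlin, 1978.
11. V. Jarník, Sur les nombres dérivés approximatifs, *Fund. Math.*, 22, 4–16 (1934).
12. H. Th. Jongen and G. Zwier, On regular semi-infinite optimization, in: *Infinite Programming*, 53–64, Springer, Berlin, 1985.
13. D. T. Luc, Smooth representation of a parametric polyhedral convex set with application to sensitivity in optimization, *Proc. Amer. Math. Soc.*, 125, 555–567 (1997).
14. R. T. Rockafellar, Favorable classes of Lipschitz-continuous functions in subgradient optimization, in: *Progress in Nondifferentiable Optimization*, 125–143, IIASA, Laxenburg, 1982.
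15. H. Whitney, Analytic extensions of differentiable functions defined in closed sets, *Trans. Amer. Math. Soc.*, 36, 63–89 (1934).
16. Y. Yomdin, On functions representable as a supremum of a family of smooth functions, *SIAM J. Math. Anal.*, 14, 239–246 (1983).
17. Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834, Springer, Berlin, 2004.
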